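\documentclass[12pt]{amsart}
\usepackage[text={6.5in,9in},centering]{geometry}
\usepackage{amssymb,amsmath,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\diag}{diag}

\title[Sparse factorized inverses of M-matrices]
{Stable decompositions with logarithmic overlap and sparse factorized
approximate inverses of symmetric M-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

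\begin{document}

\begin{abstract}
For every symmetric positive definite M-matrix $A$ of order $N$ we
prove that $\R^N$ has an energy stable decomposition, with constant
one, into one-dimensional subspaces whose supports overlap $O(\log N)$
times. Nothing is assumed about the graph of $A$ or the size of its
entries, and the order of the overlap is optimal in the worst case.
Consequently, $A^{-1}$ is approximated with relative condition number
$O(\log N)$ by a product $ZZ^T$, where $Z$ is rectangular and has
$O(\log N)$ nonzeros per row. Using the polynomial of best uniform
approximation to $x^{-1}$, we lower the condition number to $1+\eps$,
for any fixed $\eps>0$, with $N^{o(1)}$ nonzeros per row. These are
existence results. When $A$ is also diagonally dominant, a randomized
algorithm finds a factor with $O(\log^5N)$ nonzeros per row and
condition number $O(\log^3N)$. Its arithmetic cost is nearly linear in
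the number of nonzeros of $A$ and logarithmic in the condition number
of $A$. We apply the results to linear finite elements on shape
regular meshes with arbitrary scalar coefficient jumps.
\end{abstract}

\maketitle

\section{Introduction}

The simplest explicit approximations to the inverse of a symmetric
positive definite (SPD) matrix $A$ are polynomials in $A$. Kraus,
Vassilevski and Zikatanov~\cite{KVZ} studied the polynomial of best
uniform approximation to $x^{-1}$. They showed that it gives a
two-level method which is robust in the coefficients of an elliptic
equation, provided that the coarse space has suitable stability and
approximation properties. Their experiments also display the price of
fast convergence: as the coarse basis functions become more numerous
and are smoothed more, they overlap more, and the operator complexity
grows. This raises a basic question. \emph{How much overlap does a
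stable decomposition need, if neither the coefficients nor the geometry
are restricted?}

We answer this question for all SPD matrices with nonpositive
off-diagonal entries, which we call \emph{symmetric M-matrices}. The
answer is of order $\log N$, the same as for the Poisson equation on a
uniform grid. If the functions of the decomposition are collected as
the columns of a matrix $Z$, then $ZZ^T$ is an explicit approximate
inverse, and the overlap is the number of nonzeros in a row of $Z$. We
say that a possibly rectangular matrix $Z$ is an
\emph{$(s,\kappa)$-factor} for $A$ if it has at most $s$ nonzeros in
every row and
\begin{equation}\label{eq:factor}
A^{-1}\preceq ZZ^T\preceq \kappa A^{-1}.
\end{equation}
We obtain the following factors. All constants are absolute.
\begin{itemize}
\item Every symmetric M-matrix has a nonnegative factor with
$s=O(\log N)$ and $\kappa=O(\log N)$ (Theorem~\ref{thm:main}).
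\item For fixed $\eps>0$, every symmetric M-matrix has a factor with
$\kappa=1+\eps$ and $s=N^{o(1)}$ (Theorem~\ref{thm:eps}).
\item If the matrix is also diagonally dominant, a factor with
$s=O(\log^5N)$ and $\kappa=O(\log^3N)$ is found with high probability
by solving polylogarithmically many diagonally dominant systems
(Theorem~\ref{thm:alg}).
\end{itemize}
Without the sign condition, a sparse SPD matrix may need a factor with
order $N^2$ nonzeros (Theorem~\ref{thm:signs}). We do not know whether
bounded $\kappa$ and polylogarithmic $s$ can always be had together
for M-matrices.

Factorized sparse approximate inverses, usually with triangular $Z$,
go back to \cite{KY,BMT}; see \cite{BT} for a multiresolution variant
and \cite{Brarda} for recent work. The bounds of the above type that we
know rely on geometry and ellipticity. For the Poisson equation on
uniformly refined meshes, the BPX preconditioner \cite{BPX}, written
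with a generating system \cite{Griebel}, has $s=O(\log N)$ and bounded
$\kappa$. For Green's functions of uniformly elliptic operators at
quasi-uniform points, accurate Cholesky factors with $N\log^{O(1)}N$
nonzeros are given in \cite{SSO}, with constants depending on the
ellipticity. Nested dissection gives exact factors with $O(N^{3/2})$
and $O(N^{5/3})$ nonzeros on two- and three-dimensional
grids~\cite{TF}.

For general diagonally dominant matrices, the nearly linear time
solvers \cite{ST,KMP} represent $A^{-1}$ implicitly. The same is true
of the chains of sparse matrices in \cite{PS} and of the approximate
Cholesky factorizations of $A$ in \cite{LPS,KS}. When these
representations are multiplied out, or the triangular factors are
inverted, the result is in general dense. An explicit factor is applied
by two sparse matrix-vector products. It also gives $f^TA^{-1}f$ up to
the factor $\kappa$, for every $f$, from the rows of $Z$ in the support
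of $f$ alone. In this respect it is an analogue, for the energy norm,
of R\"acke's hierarchical approximation of congestion~\cite{Racke}. To
our knowledge, no factor with $s\kappa=N^{o(1)}$ was known for general
symmetric M-matrices.

Section~\ref{sec:stable} contains the construction of the stable
decomposition, and Section~\ref{sec:sharp} contains lower bounds. In
Section~\ref{sec:poly} we use the three-term recurrence and the error
formula from \cite{KVZ} to bring the condition number close to one.
Section~\ref{sec:alg} presents the algorithm, and
Section~\ref{sec:pde} the application to finite elements. One
auxiliary lemma is proved in the appendix.

\section{Stable decomposition with logarithmic overlap}\label{sec:stable}

We first fix the notation. The order $\preceq$ is that of quadratic
forms, while $\le$, $|\cdot|$, $\min$ and scalar functions of vectors
are understood entrywise. The norm $\|\cdot\|$ is the Euclidean or
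spectral norm, and $\|v\|_A^2=v^TAv$. The indices $u=1,\dots,N$ are
called nodes. The letter $C$ denotes absolute constants, and
\[
L=\log_2(2N).
\]

Let $A$ be a symmetric M-matrix. Since $A^{-1}\ge0$, the matrix
$W=\diag(A^{-1}\one)$ has positive diagonal, and $WAW$ has positive row
sums. If $Z$ is a factor for $WAW$, then $WZ$ is a factor for $A$ with
the same $s$, $\kappa$, signs and column energies. In the proofs we may
therefore assume that $A\one\ge0$, that is, $A$ is diagonally dominant.
Then
\begin{equation}\label{eq:form}
x^TAy=\sum_{u<v}|a_{uv}|(x_u-x_v)(y_u-y_v)+\sum_u(A\one)_u\,x_uy_u .
\end{equation}
In particular $A=G^TG$, where $G$ has at most two nonzeros per row.

\begin{lemma}\label{lem:basic}
Let $A$ be a symmetric M-matrix with $A\one\ge0$.
\begin{enumerate}
\item[(i)] If $f$ is nondecreasing and $1$-Lipschitz, and $f(0)=0$,
then $\|f(x)\|_A^2\le f(x)^TAx$.
\item[(ii)] If $Z$ has at most $s$ nonzeros per row and its columns
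satisfy $\|z_a\|_A\le1$, then $\|\,|GZ|\,\|^2\le2s$ and
$ZZ^T\preceq2sA^{-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) holds term by term in \eqref{eq:form}. In (ii), the matrix
$U=GZ$ has columns of norm at most one and at most $2s$ nonzeros per
row. The Cauchy--Schwarz inequality in each row gives
$\|\,|U|x\|^2\le2s\sum_{e,a}U_{ea}^2x_a^2\le2s\|x\|^2$. Hence
$\|A^{1/2}Z\|^2=\|U\|^2\le2s$.
\end{proof}

\subsection{Level sets of smoothed unit vectors}
We begin with a fractional version of the problem. A finite measure
$\nu$ on the set $\{z\ge0:\|z\|_A=1\}$ is called \emph{admissible} if
\[
\int zz^T\,d\nu(z)\succeq A^{-1}.
\]
Its \emph{load} at the node $u$ is $\sigma_u(\nu)=\nu\{z:z_u\ne0\}$.

Smoothing a unit vector spreads its support, possibly over the whole
graph. We therefore cut the smoothed vector into dyadic layers. The
energies of the layers, weighted by the sizes of their supports, are
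then controlled by the total decrease of an entropy. Dyadic truncation
is a classical device in the theory of Sobolev
inequalities~\cite{BCLS}. Level sets were used to bound electrical
flows in \cite{SRS}, and entropy dissipation along a heat flow with an
adapted measure was used for the same purpose in~\cite{GNS}.

\begin{lemma}\label{lem:entropy}
Let $A$ be a symmetric M-matrix with $A\one\ge0$. For every probability
vector $\mu$ with positive entries there is an admissible $\nu$ with
$\sum_u\mu_u\sigma_u(\nu)\le6L$.
\end{lemma}
\begin{proof}
Set $D=\diag(\mu)$, and for each node $c$ let
\[
p^c(t)=e^{-tD^{-1}A}D^{-1}e_c,\qquad t\ge0 .
\]
The off-diagonal entries of $-D^{-1}A$ are nonnegative, so
$p^c(t)\ge0$. We have $\mu^Tp^c(0)=1$ and
$\frac{d}{dt}\mu^Tp^c=-\one^TAp^c\le0$, so $\mu^Tp^c(t)\le1$. Moreover,
$\sum_c\mu_c\,p^c(p^c)^T=e^{-2tD^{-1}A}D^{-1}$, and therefore
\begin{equation}\label{eq:heat}
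A^{-1}=2\sum_c\mu_c\int_0^\infty p^c(t)\,p^c(t)^T\,dt .
\end{equation}

For $x\ge0$ define
\[
\ell_0=1,\quad f_0(x)=\min\{x,1\},\qquad
\ell_j=2^{j-1},\quad f_j(x)=\min\{(x-\ell_j)_+,\ell_j\}\quad(j\ge1).
\]
Then $\sum_jf_j(x)=x$. Fix $c$ and $t$, and write $p=p^c(t)$,
$\phi_j=f_j(p)$ and $\theta_j=\ell_j\,\mu(\supp\phi_j)$. Indices with
$\phi_j=0$ are omitted. For $j\ge1$ the support of $\phi_j$ is
$\{u:p_u>2^{j-1}\}$, so
\[
\sum_j\theta_j\le1+2\mu^Tp\le3 .
\]
Since $p=\sum_j\phi_j$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:layers}
pp^T\preceq3\sum_j\theta_j^{-1}\phi_j\phi_j^T .
\end{equation}
Let $\nu$ place the mass $6\mu_c\theta_j^{-1}\|\phi_j\|_A^2\,dt$ at the
point $\phi_j/\|\phi_j\|_A$, for all $c$, $t$ and $j$. By
\eqref{eq:heat} and \eqref{eq:layers}, $\int zz^Td\nu\succeq A^{-1}$.
With $g=\sum_jf_j/\ell_j$, Lemma~\ref{lem:basic}(i) yields
\[
\sum_u\mu_u\sigma_u(\nu)
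=6\sum_c\mu_c\int_0^\infty\sum_j\frac{\|\phi_j\|_A^2}{\ell_j}\,dt
\le6\sum_c\mu_c\int_0^\infty g(p^c)^TAp^c\,dt .
\]
The function $g$ is increasing. On $[1,\infty)$ it is the piecewise
linear interpolant of the concave function $1+\log_2x$ at the powers
of two, so $g(x)\le1+\log_2x$ there. Let $\Phi(x)=\int_0^xg$. Then
$\frac{d}{dt}\mu^T\Phi(p^c)=-g(p^c)^TAp^c$, and $p^c(t)\to0$ as
$t\to\infty$. Hence
\[
\int_0^\infty g(p^c)^TAp^c\,dt=\mu_c\Phi(1/\mu_c)\le g(1/\mu_c)
\le1+\log_2(1/\mu_c).
\]
The stated bound follows from
$\sum_c\mu_c\log_2(1/\mu_c)\le\log_2N$. It also shows that $\nu$ is
finite, because every support has $\mu$-measure at least
$\min_u\mu_u>0$.
\end{proof}

Since $\mu$ is arbitrary, the averaged bound implies a bound at every
node.

\begin{corollary}\label{cor:loads}
Under the same assumptions on $A$, there is a finitely supported
admissible $\nu$ with $\sigma_u(\nu)\le7L$ for all $u$.
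\end{corollary}
\begin{proof}
The load vectors of admissible measures form a convex set of
nonnegative vectors. Suppose that it does not meet the open convex set
$\{x:\max_ux_u<7L\}$. A separating functional must be nonnegative, so
there is a probability vector $\mu$ with $\mu^T\sigma(\nu)\ge7L$ for
all admissible $\nu$. This contradicts Lemma~\ref{lem:entropy} for the
vector $0.9\mu+0.1N^{-1}\one$.

The mean of a bounded measurable map into a finite dimensional space
is a convex combination of finitely many of its values. Applying this
to $z\mapsto(zz^T,\one_{\supp z})$, we obtain a measure with finite
support.
\end{proof}

\subsection{Selection of the subspaces}
Independent sampling from $\nu$ would cost another factor $\log N$. The
next lemma avoids this loss. Its proof is in the appendix.

\begin{lemma}\label{lem:select}
Let $v_1,\dots,v_n\in\R^N$ and $\pi_1,\dots,\pi_n\in(0,\frac12]$.
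Assume that $B=\sum_a\pi_av_av_a^T$ is positive definite, that
$v_a^TB^{-1}v_a\le\frac12$ for all $a$, and that
$\sum_{a:\,u\in\supp v_a}\pi_a\le\sigma$ for all $u$. Then there is a
set $\mathcal A$ of indices such that
$\sum_{a\in\mathcal A}v_av_a^T\succeq\frac12B$, and every node lies in
$\supp v_a$ for at most $\log_2N+2\sigma\log_2e$ indices
$a\in\mathcal A$.
\end{lemma}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $A$ be a symmetric M-matrix of order $N$. There are vectors
$z_1,\dots,z_n\ge0$ with $\|z_a\|_A=1$ such that:
\begin{enumerate}
\item[(i)] every node lies in the support of at most $42\log_2(2N)$ of
them;
\item[(ii)] every $v\in\R^N$ can be written as $v=\sum_ax_az_a$ with
$\sum_a\|x_az_a\|_A^2\le\|v\|_A^2$.
\end{enumerate}
The matrix $Z=[z_1,\dots,z_n]$ satisfies
\[
A^{-1}\preceq ZZ^T\preceq84\log_2(2N)\,A^{-1}.
\]
\end{theorem}
\begin{proof}
We may assume $A\one\ge0$. Take $\nu$ from Corollary~\ref{cor:loads}.
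Write $2\nu$ as a sum of point masses $\pi_a\le\frac12$ at vectors
$v_a$, with repetitions if necessary. Then $B\succeq2A^{-1}$, so
$v_a^TB^{-1}v_a\le\frac12\|v_a\|_A^2=\frac12$. We apply
Lemma~\ref{lem:select} with $\sigma=14L$. Since $1+28\log_2e<42$, the
selected vectors satisfy (i), and $ZZ^T\succeq A^{-1}$. For (ii), take
$x=Z^T(ZZ^T)^{-1}v$, for which $\|x\|^2=v^T(ZZ^T)^{-1}v\le\|v\|_A^2$.
The upper bound on $ZZ^T$ is Lemma~\ref{lem:basic}(ii).
\end{proof}

\section{Sharpness of the estimates}\label{sec:sharp}

The logarithmic overlap and the factorized form are both necessary,
already in one dimension.

\begin{theorem}\label{thm:lower}
Let $A=\operatorname{tridiag}(-1,2,-1)$ be of order $N$.
\begin{enumerate}
\item[(i)] If $ZZ^T\succeq A^{-1}$ and all columns of $Z$ satisfy
$\|z\|_A^2\le K$, then $\nnz(Z)\ge\frac{N\ln N}{\pi K}$.
\item[(ii)] If $B$ is symmetric, has at most $s$ nonzeros per row, and
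$A^{-1}\preceq B\preceq\kappa A^{-1}$, then $s\kappa\ge4N/\pi^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
The eigenvalues of $A$ satisfy $\lambda_i\le(\pi i/(N+1))^2$. Let $z$
have $k$ nonzeros. Each of them is at most $k$ steps away from a zero
entry or from the boundary. Thus $\max_uz_u^2\le k\|z\|_A^2$ and
$\|z\|\le k\|z\|_A$. It follows that
$z^TA^{1/2}z\le\|z\|\,\|z\|_A\le k\|z\|_A^2$. Summing over the columns,
\[
K\nnz(Z)\ge\tr(A^{1/2}ZZ^T)\ge\tr A^{-1/2}\ge\frac{N\ln N}{\pi}.
\]
In (ii), the diagonal entries of $A^{-1}$ are at most $(N+1)/4$. Hence
all entries of $B$ are at most $\kappa(N+1)/4$ in modulus, and
$(N+1)^2/\pi^2\le\|B\|\le s\kappa(N+1)/4$.
\end{proof}

Part (i) applies to every decomposition into one-dimensional subspaces
with stability constant $K$, after the spanning vectors are scaled to
have energy $K$. It also applies to every $(s,K)$-factor. Next we show
that sparsity of $A$ cannot replace the sign condition.

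\begin{theorem}\label{thm:signs}
There are absolute constants $c,C>0$ with the following property. For
every large even $N$ and every $\kappa\ge1$ there is an SPD matrix $A$
of order $N$, with at most $C$ nonzeros per row, such that
\eqref{eq:factor} implies $\nnz(Z)\ge cN^2$.
\end{theorem}
\begin{proof}
There are bipartite graphs of bounded degree, with $N$ left and $N/2$
right vertices, in which every nonempty set of at most $2cN$ left
vertices has a neighbor adjacent to exactly one of its
elements~\cite{SS}. Let $F$ be the $(N/2)\times N$ adjacency matrix.
Call a vector \emph{short} if it has at most $2cN$ nonzeros. No nonzero
short vector lies in $\ker F$. As there are finitely many supports,
$\|z\|^2\le C_F\|Fz\|^2$ for all short $z$, with a constant $C_F$
depending on $F$.

Let $A=F^TF+\delta I$ with $0<\delta<(C_F\kappa N)^{-1}$, and let $Z$
satisfy \eqref{eq:factor}. If fewer than $N/2$ columns of $Z$ fail to
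be short, then some unit vector $f\in\ker F$ is orthogonal to all of
those columns. This gives the contradiction
\[
\delta^{-1}=f^TA^{-1}f\le\sum_{z\text{ short}}(f^Tz)^2
\le C_F\tr(AZZ^T)\le C_F\kappa N .\qedhere
\]
\end{proof}

\section{Best approximation to $x^{-1}$ and condition number close to one}
\label{sec:poly}

Let $K>1$ and $\delta=(\sqrt K-1)/(\sqrt K+1)$. Let $q_m$ be the
polynomial of degree $m$ of best uniform approximation to $x^{-1}$ on
$[1/K,1]$. By \cite[Theorem~2.1 and Algorithm~2.5]{KVZ},
\begin{equation}\label{eq:error}
\max_{1/K\le x\le1}|x^{-1}-q_m(x)|=\frac{K-1}{2}\,\delta^m
\le\frac K2e^{-2m/\sqrt K},
\end{equation}
and, starting from $q_0=\frac12(1+K)$ and
$q_1=\frac12(1+\sqrt K)^2-Kx$,
\begin{equation}\label{eq:rec}
q_{k+1}=q_k+\delta^2(q_k-q_{k-1})+(1+\delta)^2(1-xq_k).
\end{equation}
We shall apply $q_m$ to a Gram matrix of the vectors from
Theorem~\ref{thm:main}, for which $K$ is of order $\log N$. Our bound
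on the loss of sparsity is exponential in $m$. It is therefore
essential that the required degree grows like $\sqrt K$, up to a
logarithm, and not like $K$.

We also need the matrix Chernoff inequalities \cite{Tropp}. Let $X_k$
be independent random matrices of order $n$ with
$0\preceq X_k\preceq\rho I$. Let $\mu_-$ and $\mu_+$ be the extreme
eigenvalues of $\sum_k\E X_k$. Then, for $0<\eps<1$,
\begin{equation}\label{eq:chernoff}
\begin{aligned}
\Pr\Big\{\lambda_{\min}\Big(\sum X_k\Big)\le(1-\eps)\mu_-\Big\}
&\le ne^{-\eps^2\mu_-/(2\rho)},\\
\Pr\Big\{\lambda_{\max}\Big(\sum X_k\Big)\ge(1+\eps)\mu_+\Big\}
&\le ne^{-\eps^2\mu_+/(3\rho)}.
\end{aligned}
\end{equation}

The next lemma uses no sign condition. The idea of transferring
structure from a matrix to its inverse by polynomial approximation is
that of \cite{DMS}. Random sampling of entries goes back to \cite{AM}.

\begin{lemma}\label{lem:boost}
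Let $K\ge2$ and $0<\eps\le\frac14$. Let $F$ have $n$ columns, and
assume that $\|\,|F|\,\|\le1$ and $M=F^TF\succeq K^{-1}I$. Then there
is a matrix $Y$ with
\[
(1-\eps)^3M^{-1}\preceq YY^T\preceq(1+\eps)^4M^{-1}
\]
and with at most $\exp\big(C\sqrt K\,\ln(K\eps^{-1}\ln 3n)\big)$
nonzeros in every row.
\end{lemma}
\begin{proof}
\textsf{Weights.} Delete the zero rows of $F$, and set
\[
w=\sum_{k\ge0}2^{-k}(|F|^T|F|)^k\one,\qquad w'=|F|w>0 .
\]
Then $1\le w_a\le2\sqrt n$, $|F|^Tw'\le2w$ and $|M|w\le2w$. We say that
the index $a$ is of class $j$ if $2^j\le w_a<2^{j+1}$. Here
$0\le j<J$, where $J=1+\lfloor\log_2(2\sqrt n)\rfloor$. Let $\Pi_j$ be
the coordinate projection onto class $j$. Let $M_j$ be the principal
submatrix of $M$ on the classes $0,\dots,j$. Its spectrum lies in
$[1/K,1]$. We extend $M_j^{-1}$ and $R_j=q_m(M_j)$ by zeros to order
$n$, and take both to be zero for $j=-1$.

\textsf{Block factorization.} Put $\Delta_j=M_j^{-1}-M_{j-1}^{-1}$. The
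matrices $M_j^{-1}M$ are $M$-orthogonal projections onto nested
subspaces. Hence $\Delta_jM\Delta_j=\Delta_j$, and
\[
M^{-1}=\sum_j(\Delta_jF^T)(\Delta_jF^T)^T .
\]
Since $I-M_{j-1}^{-1}M$ annihilates the vectors supported on the
classes below $j$, we have
$\Delta_j=(I-M_{j-1}^{-1}M)\Pi_jM_j^{-1}$. We approximate
$\Delta_jF^T$ by
\[
Y_j=P_jQ_j,\qquad P_j=(I-R_{j-1}M)\Pi_j,\qquad Q_j=\Pi_jR_jF^T,
\]
with $m=\lceil\frac12\sqrt K\ln(2K^2J/\eps)\rceil$. By
\eqref{eq:error}, $\|R_j-M_j^{-1}\|\le\eta:=\eps/(4KJ)$. Therefore
$\|Y_j-\Delta_jF^T\|\le\eta(1+2K+\eta)\le\eps/J$. As
$M^{-1}\succeq I$, this gives
\begin{equation}\label{eq:Yj}
(1-\eps)^2M^{-1}\preceq\sum_jY_jY_j^T\preceq(1+\eps)^2M^{-1}.
\end{equation}

\textsf{Entrywise bounds.} The norm $X\mapsto\max_a(|X|w)_a/w_a$ is
submultiplicative, and $M_j$ has norm at most $2$. By \eqref{eq:rec},
the norms $\gamma_k$ of $q_k(M_j)$ satisfy $\gamma_0\le K$,
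$\gamma_1\le4K$ and $\gamma_{k+1}\le10\gamma_k+\gamma_{k-1}+4$. Thus
$|R_j|w\le\gamma w$ with $\gamma=15^mK$. Since $R_j$ and $M$ are
symmetric,
\[
|P_j|w\le3\gamma w,\quad|P_j|^Tw\le3\gamma w,\quad
|Q_j|w'\le2\gamma w,\quad|Q_j|^Tw\le\gamma w'.
\]
The first two bounds give $\|P_j\|\le3\gamma$ by the Schur test. The
$b$-th column of $Q_j$ is supported on class $j$, so by the last bound
its $\ell_1$ norm is at most $2^{-j}\gamma w'_b$.

Fix $j$, and set $\alpha=2^{-j}w$, $\beta=2^{-j}w'$ and
$\Gamma=6\gamma^2$. The entries $y_{ab}$ and columns $y_b$ of $Y_j$
then satisfy
\begin{equation}\label{eq:schur}
\sum_b|y_{ab}|\beta_b\le\Gamma\alpha_a,\qquad
\sum_a|y_{ab}|\alpha_a\le\Gamma\beta_b,\qquad
\|y_b\|\le\Gamma\beta_b .
\end{equation}
The nonzero rows of $Y_j$ have class at most $j$, so $\alpha_a\le2$ for
these rows.

\textsf{Sampling the entries.} Let $\lambda=4J\Gamma/\eps$.
Independently for every nonzero entry, put
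$\tilde y_{ab}=y_{ab}/\pi_{ab}$ with probability
\[
\pi_{ab}=\min\{1,\ \lambda|y_{ab}|/(\alpha_a\beta_b)\},
\]
and $\tilde y_{ab}=0$ otherwise. Zero entries remain zero. The variance
of $\tilde y_{ab}$ is at most $|y_{ab}|\alpha_a\beta_b/\lambda$. By
\eqref{eq:schur}, the variances in a row sum to at most $\eps/J$, and
$\E\|\tilde y_b\|^2\le2\Gamma^2\beta_b^2$.

We do this for all $j$ and set
$\Sigma=\sum_{j,b}\E\,\tilde y_b\tilde y_b^T$. The difference
$\Sigma-\sum_jY_jY_j^T$ is diagonal, with entries in $[0,\eps]$. By
\eqref{eq:Yj},
\[
\tfrac12I\preceq(1-\eps)^2M^{-1}\preceq\Sigma
\preceq(1+\eps)^3M^{-1}\preceq2KI .
\]
For every row $a$, independence and \eqref{eq:schur} give
\[
\sum_{j,b}\E\big[\|\tilde y_b\|^2\,1_{\{\tilde y_{ab}\ne0\}}\big]
\le\Sigma_{aa}+\sum_{j,b}\pi_{ab}\,\E\|\tilde y_b\|^2
\le2K+2J\lambda\Gamma^3=:\sigma .
\]
Normalizing the finitely many nonzero values of the vectors
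$\tilde y_b$, we obtain $\Sigma=\sum_i\nu_iv_iv_i^T$. Here $\nu_i>0$,
$\|v_i\|=1$, and $\sum_{i:\,a\in\supp v_i}\nu_i\le\sigma$ for all $a$.

\textsf{Sampling the columns.} Let $\tau=C\eps^{-2}\ln3n$, and split
the terms so that $\tau\nu_i\le1$. Take $\tau^{-1/2}v_i$ as a column of
$Y$ with probability $\tau\nu_i$, independently for all $i$. We apply
\eqref{eq:chernoff}, after congruence with $\Sigma^{-1/2}$, with
$\rho=2/\tau$. For large $C$ it shows that
$(1-\eps)\Sigma\preceq YY^T\preceq(1+\eps)\Sigma$ with probability at
least $\frac34$. The number of nonzeros in a row of $Y$ is a sum of
independent indicators with mean at most $\tau\sigma$. With probability
at least $\frac34$, all these numbers are at most $2\tau\sigma$.
Finally, $\Gamma=6K^2\,15^{2m}$, so $2\tau\sigma$ has the stated bound.
\end{proof}

\begin{theorem}\label{thm:eps}
Let $A$ be a symmetric M-matrix of order $N\ge3$, and let
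$0<\eps\le\frac12$. Then $A$ has an $(s,1+\eps)$-factor with
\[
s\le\exp\Big(C\sqrt{\eps^{-1}\ln N}\;\ln(\eps^{-1}\ln N)\Big).
\]
In particular, $s=N^{o(1)}$ for fixed $\eps$.
\end{theorem}
\begin{proof}
We may assume $A\one\ge0$. Take $Z$ from Theorem~\ref{thm:main}. It has
$n\le42LN$ columns. Let $\eps'=\eps/20$, $\omega=84L+\eps'$, and
\[
F=\omega^{-1/2}\begin{pmatrix}GZ\\ \sqrt{\eps'}\,I\end{pmatrix},\qquad
M=F^TF=\omega^{-1}(Z^TAZ+\eps'I).
\]
By Lemma~\ref{lem:basic}(ii), $\|\,|F|\,\|\le1$. Thus
Lemma~\ref{lem:boost} applies with $K=\omega/\eps'$ and tolerance
$\eps'$, and gives a matrix $Y$.

The matrix $V=A^{1/2}Z$ satisfies $VV^T\succeq I$, and
$V(V^TV+\eps'I)^{-1}V^T=VV^T(VV^T+\eps'I)^{-1}$. Therefore
\[
(1+\eps')^{-1}A^{-1}\preceq\omega^{-1}ZM^{-1}Z^T\preceq A^{-1}.
\]
It follows that a multiple of $ZY$ satisfies \eqref{eq:factor} with
$\kappa=(1+\eps')^5(1-\eps')^{-3}\le1+\eps$. Each row of $ZY$ is a
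combination of at most $42L$ rows of $Y$, which gives the bound on $s$.
\end{proof}

\section{Algorithm for computing a sparse factor}\label{sec:alg}

In this section $A$ is a symmetric M-matrix with $A\one\ge0$. We
replace the heat flow by harmonic interpolation from a random set of
coarse nodes. As in \cite{KS,SRS}, the underlying process is Gaussian
elimination.

\subsection{Truncated harmonic basis functions}
Let $\cC$ be a set of nodes. For $\cS\subset\cC$, let $h_\cS$ be the
vector equal to $1$ on $\cS$ and to $0$ on $\cC\setminus\cS$, with
$(Ah_\cS)_u=0$ for $u\notin\cC$. It is additive in $\cS$, and
$0\le h_\cS\le\one$ by the maximum principle. We write
$h_c=h_{\{c\}}$ and $\gamma_c=\|h_c\|_A^2=(Ah_c)_c$.

Given an ordering $c_1,\dots,c_N$ of the nodes, the vectors $h_{c_k}$
defined with $\cC=\{c_1,\dots,c_k\}$ form an $A$-orthogonal basis.
Averaging over all orderings, we get
\begin{equation}\label{eq:chol}
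A^{-1}=\sum_{k=1}^N\frac1k\,\E_{|\cC|=k}\sum_{c\in\cC}
\frac{h_ch_c^T}{\gamma_c},
\end{equation}
where $\cC$ is uniformly distributed among the sets of $k$ nodes.

It is too expensive to compute every $h_c$. We compute sums of them
instead, so that $h_c$ is polluted by other basis functions. The next
lemma shows that this pollution is harmless after truncation.

\begin{lemma}\label{lem:trunc}
Let $c\in\cC$, $0<\xi\le1$, and
$\cS_1,\dots,\cS_r\subset\cC\setminus\{c\}$ with $r\ge1$. Set
\[
g=\min\{\tfrac\xi2\one,h_{\cS_1},\dots,h_{\cS_r}\},\qquad
\psi=(h_c+g-\xi\one)_+ .
\]
Then $\|h_c-\psi\|_A^2\le2\xi\gamma_c$.
\end{lemma}
\begin{proof}
Write $h=h_c$ and $\gamma=\gamma_c$. We have $0\le\psi\le h$ and
$\psi(c)=1-\xi$. Hence $\psi$ vanishes on $\cC\setminus\{c\}$, and
$\psi^TAh=(1-\xi)\gamma$.

If $g\le v$ with equality at a node $u$, then $(Ag)_u\ge(Av)_u$.
Applied to the vectors in the minimum, this gives $(Ag)_u\ge0$ for
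$u\notin\cC$. Applied to $v=\one-h$, it gives $(Ag)_c\ge-\gamma$.
Therefore $(h-\psi)^TAg\ge-\xi\gamma$. In addition $h^TAg\le0$, because
$g\ge0$, $g(c)=0$ and $(Ah)_u\le0$ for $u\ne c$. Thus
$\psi^TAg\le\xi\gamma$.

Lemma~\ref{lem:basic}(i) now gives
$\|\psi\|_A^2\le\psi^TA(h+g)\le\gamma$. Finally,
$\|h-\psi\|_A^2\le\gamma-2(1-\xi)\gamma+\gamma=2\xi\gamma$.
\end{proof}

\subsection{The algorithm and its analysis}
The minimum in step~(3) below is the count-min estimate of \cite{CM}.
The use of differences between consecutive thresholds follows the
multilevel Monte Carlo method \cite{Giles}. Set
\[
J=\lceil\log_28N\rceil,\quad\xi_i=2^{-i},\quad
H_N=\sum_{k=1}^N\frac1k,\quad\Lambda=\lceil C_1\ln N\rceil,\quad
T=\lceil C_2\ln^5N\rceil,
\]
where first $C_1$ and then $C_2$ are chosen as large absolute
constants.

\begin{algorithm}\label{alg}
Perform the following round $T$ times, independently.
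\begin{enumerate}
\item Choose $k\in\{1,\dots,N\}$ with probability $1/(kH_N)$. Choose
uniformly a set $\cC$ of $k$ nodes and an index $j\in\{1,\dots,J\}$.
\item Give the nodes $c\in\cC$ independent uniform labels
$\omega_c\in[0,1]$, and let $\cS_i=\{c\in\cC:\omega_c\le\xi_i\}$. Take
$\Lambda$ independent uniform colorings of $\cC$ with $8\Lambda$
colors. Let $\cS_{i,r}(c)$ be the set of nodes in $\cS_i$ which have
the color of $c$ in the $r$-th coloring.
\item For $c\in\cS_j$ and $i\in\{j-1,j\}$, define
\[
\psi_{c,i}=\Big(\min_{1\le r\le\Lambda}h_{\cS_{i,r}(c)}
-\xi_i\one\Big)_+,\qquad z_c=\psi_{c,j}-\psi_{c,j-1}.
\]
\end{enumerate}
The columns of $Z$ are the nonzero vectors $z_c$ from all rounds,
normalized to have unit energy.
\end{algorithm}

The vectors $h_\cS$ are computed with the solver of \cite{ST} or
\cite{KMP}. For a diagonally dominant SPD system of order at most $N$
with $m$ nonzeros, it attains the relative energy norm error $\delta$
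in an expected number of $m\log^{O(1)}N\,\log(1/\delta)$ operations. A
failed run can be detected from the residual and repeated.

\begin{theorem}\label{thm:alg}
Let $A$ be a diagonally dominant symmetric M-matrix whose order $N$
exceeds an absolute constant. Let an upper bound $\chi\ge2$ for its
condition number be given. Algorithm~\ref{alg} can be implemented with
an expected number of $\nnz(A)\log^{O(1)}N\,\log\chi$ arithmetic
operations so that, with probability at least $1-1/N$, a multiple of
$Z$ is an $(s,\kappa)$-factor with
\[
s\le C\ln^5N,\qquad\kappa\le C\ln^3N .
\]
\end{theorem}
\begin{proof}
\textsf{Good rounds.} Call a round \emph{good} if, for all nodes $u$
and all $0\le i\le J$,
\begin{enumerate}
\item[(a)] $\sum_{c\in\cS_i}\min\{h_c(u)/\xi_i,1\}\le\Lambda$;
\item[(b)] for every $c\in\cS_i$ there is an $r$ with
$h_{\cS_{i,r}(c)\setminus\{c\}}(u)<\xi_i/4$.
\end{enumerate}
Given $\cC$, the sum in (a) is a sum of independent variables in
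$[0,1]$. Its mean is at most $\sum_ch_c(u)\le1$, so it exceeds
$\Lambda$ with probability at most $e\,2^{-\Lambda}$. Given (a),
Markov's inequality shows that a single coloring violates the
inequality in (b) with probability at most $4\Lambda/(8\Lambda)=\frac12$.
By a union bound, a round is good with probability at least $1-N^{-3}$.

\textsf{The mean of one round.} For all $c\in\cC$ and $0\le i\le J$,
let $\bar\psi_{c,i}$ be the vector $\psi$ of Lemma~\ref{lem:trunc},
with $\xi=\xi_i$ and the sets $\cS_{i,r}(c)\setminus\{c\}$,
$1\le r\le\Lambda$. It does not depend on $\omega_c$, and
$\bar\psi_{c,0}=0$. Put $\bar z_{c,i}=\bar\psi_{c,i}-\bar\psi_{c,i-1}$.
In a good round, $z_c=\bar z_{c,j}$ for all $c\in\cS_j$. By
Lemma~\ref{lem:trunc},
$\|\bar z_{c,j}\|_A^2\le(2+\sqrt2)^2\xi_j\gamma_c\le12\xi_j\gamma_c$.
Define
\[
X=\sum_{c\in\cS_j}\frac{\bar z_{c,j}\bar z_{c,j}^T}{12\xi_j\gamma_c}.
\]
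We use the inequalities $xx^T\succeq\frac12yy^T-(x-y)(x-y)^T$ and
$xx^T\preceq\|x\|_A^2A^{-1}$. Together with the Cauchy--Schwarz
inequality and Lemma~\ref{lem:trunc}, they give
\[
J\sum_{i=1}^J\bar z_{c,i}\bar z_{c,i}^T
\succeq\bar\psi_{c,J}\bar\psi_{c,J}^T
\succeq\tfrac12h_ch_c^T-2\xi_J\gamma_cA^{-1}.
\]
Given $\cC$ and $j$, the event $c\in\cS_j$ has probability $\xi_j$ and
is independent of $\bar z_{c,j}$. Hence \eqref{eq:chol} yields
\[
\E X\succeq\frac{\frac12-2N\xi_J}{12J^2H_N}A^{-1}
\succeq\frac{1}{48J^2H_N}A^{-1}.
\]

\textsf{The sum over all rounds.} Let $X'=X$ in a good round and
$X'=0$ otherwise. Since always $X\preceq NA^{-1}$, we have
$\E X'\succeq\beta A^{-1}$ with $\beta=1/(50J^2H_N)$. If
$\bar z_{c,j}(u)\ne0$, then $h_c(u)>\xi_j/2$. By (a), this holds for at
most $2\Lambda$ nodes $c\in\cS_j$ in a good round. Thus
$X'\preceq4\Lambda A^{-1}$ by Lemma~\ref{lem:basic}(ii). We apply
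\eqref{eq:chernoff} to the matrices $A^{1/2}X'A^{1/2}$. With
probability at least $1-N^{-2}$, all rounds are good and
\begin{equation}\label{eq:sumX}
\sum_{\text{rounds}}X\succeq\tfrac12\beta TA^{-1}.
\end{equation}
Next, fix $u$ and condition on the choices in step~(1). The number of
pairs consisting of a round and a node $c\in\cS_j$ with
$h_c(u)>\xi_j/2$ is a sum of independent indicators with mean at most
$2T$. With probability at least $1-N^{-2}$, it is at most $4T$ for
every $u$. From now on we assume that these events occur.

\textsf{Implementation.} In each round, for $i\in\{j-1,j\}$, we compute
$h_\cS$ for every color class $\cS$ of $\cS_i$ in every coloring. For
each binary digit of the node numbers, we also compute it for the two
parts into which that digit splits the class. This requires
$O(\ln^3N)$ solves with a principal submatrix of $A$. We solve to the
entrywise accuracy $\eta=N^{-4}\chi^{-1}\le\xi_J/16$.

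Suppose that the computed value of $\psi_{c,i}(u)$ is positive, and
take $r$ from (b). Then $h_c(u)>\xi_i-\eta-\xi_i/4>\xi_i/2$, while the
other nodes of $\cS_{i,r}(c)$ contribute less than $\xi_i/4$. For every
digit, the part containing $c$ therefore has the larger computed value
at $u$. Reading off the digits in every color class, we obtain at most
$16\Lambda^2$ candidates $c$ for the node $u$. We evaluate $z_c(u)$
only for these. The energies are computed from \eqref{eq:form}. The
total cost is as stated, whether or not the rounds are good. We have
also shown that $Z$ has at most $4T$ nonzeros per row. By
Lemma~\ref{lem:basic}(ii), $ZZ^T\preceq8TA^{-1}$.

It remains to account for the inexact solves in the lower bound. Let
$\tilde z_c$ be the computed value of $z_c$. Since
$\gamma_c\ge\lambda_{\min}(A)$ and $\xi_j\ge1/(16N)$,
\[
\|\tilde z_c-z_c\|_A^2\le4\eta^2N\lambda_{\max}(A)
\le N^{-3}\xi_j\gamma_c .
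\]
In particular, $\|\tilde z_c\|_A^2\le24\xi_j\gamma_c$. There are at
most $NT$ vectors $z_c$, so \eqref{eq:sumX} gives
\[
ZZ^T\succeq\sum\frac{\tilde z_c\tilde z_c^T}{24\xi_j\gamma_c}
\succeq\frac14\sum_{\text{rounds}}X-TN^{-2}A^{-1}
\succeq\frac{\beta T}{10}A^{-1}.
\]
Hence $\kappa\le80/\beta\le C\ln^3N$.
\end{proof}

\section{An application to discretized PDE}\label{sec:pde}

We return to the model problem of \cite{KVZ}. Let $\Omega\subset\R^d$
be a connected polyhedral domain with a conforming, shape regular
simplicial mesh. The mesh need not be quasi-uniform or obtained by
refinement. Let $V_h$ be the space of continuous piecewise linear
functions which vanish on a nonempty union of boundary faces, and let
$N=\dim V_h\ge3$. Let $A$ be the stiffness matrix of the form
\[
a(v,w)=\int_\Omega\alpha\,\nabla v\cdot\nabla w ,
\]
where $\alpha$ equals an arbitrary constant $\alpha_\tau>0$ on each
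element $\tau$. The matrix $A$ need not be an M-matrix.

\begin{corollary}\label{cor:fem}
There is a constant $c_*$, depending only on $d$ and the shape
regularity, such that the following holds for every such $\alpha$.
\begin{enumerate}
\item[(i)] There are nonnegative functions $\varphi_a\in V_h$, at most
$42\log_2(2N)$ of which are nonzero at any vertex, such that every
$v\in V_h$ can be written as $v=\sum_ax_a\varphi_a$ with
\[
\sum_aa(x_a\varphi_a,x_a\varphi_a)\le c_*\,a(v,v).
\]
\item[(ii)] The matrix $A$ has an $(s,2c_*)$-factor with
$s\le\exp(C\sqrt{\ln N}\,\ln(2\ln N))$.
\end{enumerate}
\end{corollary}
\begin{proof}
We use the standard comparison with a graph Laplacian;
cf.~\cite{BHV}. By scaling to a reference element,
$\int_\tau\alpha|\nabla v|^2$ is equivalent to
$\alpha_\tau h_\tau^{d-2}\sum(v(x)-v(y))^2$. Here $h_\tau$ is the
diameter of $\tau$, the sum runs over its edges $\{x,y\}$, and the
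constants depend only on $d$ and the shape regularity. Summing over
$\tau$, we obtain a diagonally dominant symmetric M-matrix $\tilde A$
with $c_1\tilde A\preceq A\preceq c_2\tilde A$. Now apply
Theorem~\ref{thm:main} and Theorem~\ref{thm:eps}, with $\eps=\frac12$,
to $\tilde A$, and put $c_*=c_2/c_1$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:alg} applies to $\tilde A$ as well. It gives a factor
for $A$ with $s\le C\ln^5N$ and $\kappa\le Cc_*\ln^3N$. The contrast
then enters only the setup cost, through $\log\chi$. Since the setup
calls an existing solver, the algorithm does not speed up the solution
of a single system. Its purpose is to produce the explicit
representation.
\end{remark}

\appendix
\section{Proof of Lemma~\ref{lem:select}}

The selection rule is a one-sided randomized version of the barrier
method of \cite{BSS}, close to the one in \cite{CMP}. To control the
overlap at all nodes at once, we add a potential built from
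determinants.

We process the indices $a=1,\dots,n$ in turn and maintain a positive
definite matrix $S$, starting from $S=\frac12B$. At the index $a$,
write $v=v_a$, $\pi=\pi_a$ and $r=v^TS^{-1}v$. If $\pi r\ge1$, we
select $a$. Otherwise we select it with probability
$\pi(1+(1-\pi)r)$, and reject it with the complementary probability
$(1-\pi)(1-\pi r)$. Then we replace $S$ by $S'=S+(\zeta-\pi)vv^T$,
where $\zeta=1$ if $a$ is selected and $\zeta=0$ if not.

A rejection occurs only when $\pi r<1$, so $S'$ is positive definite.
At the end, $S=\sum_{a\in\mathcal A}v_av_a^T-\frac12B$. The matrix
inequality in the lemma therefore holds for every outcome.

Fix a node $u$. Let $k$ be the number of indices selected so far with
$u\in\supp v_a$. Let $\mathcal R$ be the set of unprocessed indices
with $u\in\supp v_a$. Define
\[
\hat S=S+\sum_{a\in\mathcal R}\pi_av_av_a^T,\qquad
\Psi=2^k\exp\Big(\sum_{a\in\mathcal R}\pi_a\Big)
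\frac{\det\hat S}{\det S}.
\]
Initially $\det\hat S/\det S\le
\exp(2\sum_{a\in\mathcal R}\pi_av_a^TB^{-1}v_a)\le e^\sigma$, so
$\Psi\le e^{2\sigma}$. At the end $\Psi=2^k$. We show that $\Psi$ is a
supermartingale. Put $\hat r=v^T\hat S^{-1}v\le r$, and recall that
$\det(S+tvv^T)=(1+tr)\det S$.

\textsf{The case $u\notin\supp v$.} Here
$\hat S'=\hat S+(\zeta-\pi)vv^T$. If $\pi r\ge1$, then
\[
\frac{\Psi'}{\Psi}=\frac{1+(1-\pi)\hat r}{1+(1-\pi)r}\le1 .
\]
If $\pi r<1$, the conditional expectation of $\Psi'/\Psi$ is
\[
\pi(1+(1-\pi)\hat r)+(1-\pi)(1-\pi\hat r)=1 .
\]

\textsf{The case $u\in\supp v$.} Here
$\hat S'=\hat S+(\zeta-2\pi)vv^T$. Since $\hat S\succeq S+\pi vv^T$, we
have $\hat r\le r/(1+\pi r)$. If $\pi r\ge1$, then $\hat r\le r/2$.
Using $\pi\le\frac12$, we get
\[
\frac{\Psi'}{\Psi}
=2e^{-\pi}\,\frac{1+(1-2\pi)\hat r}{1+(1-\pi)r}
\le\frac{2+(1-2\pi)r}{1+(1-\pi)r}\le1 .
\]
If $\pi r<1$, the conditional expectation of $\Psi'/\Psi$ is
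\[
e^{-\pi}\big[2\pi(1+(1-2\pi)\hat r)+(1-\pi)(1-2\pi\hat r)\big]
=e^{-\pi}(1+\pi-2\pi^2\hat r)\le1 .
\]

Let $k_u$ be the final value of $k$ at the node $u$. We have shown that
$\E\sum_u2^{k_u}\le Ne^{2\sigma}$. Hence, for some outcome,
$\max_uk_u\le\log_2N+2\sigma\log_2e$.\qed

\end{document}
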